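# Robust Semi-Definite Linear Programming with Sparse Data: An Approximation Scheme and a Treewidth Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper examines how the sparsity of an uncertain linear matrix inequality governs the tractability of its robust counterpart. The data are affinely parameterized, and the parameters range over a centrally symmetric set of interval, ellipsoidal or budgeted type. We prove that if the graph of the matrix entries and parameters has treewidth $w$, then robust feasibility of a point can be tested, up to an enlargement of the uncertainty set by the factor $1+\varepsilon$, in time $(w/\varepsilon)^{O(w)}L^{O(1)}$. Here $L$ is the input length, and no condition number appears. Given bounds on the variables and the radius of an interior ball, we also compute a robust solution and a dual semi-definite program that certifies its near-optimality up to the same enlargement. The exponent is optimal under the Exponential Time Hypothesis (ETH). We then show that treewidth is the dividing line. On every minor-closed class of unbounded treewidth, the approximation threshold for the robustness radius under entrywise interval uncertainty is exactly $\pi/2$ unless P = NP, and no constant factor is possible for ellipsoidal uncertainty unless ETH fails. Finally, we recover an approximation scheme on planar graphs when the diagonal carries a fixed relative uncertainty.

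**Key words.** Robust optimization, semi-definite programming under uncertainty, duality, treewidth, approximation schemes.

**AMS subject classification.** 90C22, 90C17, 90C46, 68Q25

## 1 Introduction

An uncertain semi-definite linear program with affinely parameterized data has the form

$$\inf_{x\in\mathbb R^n}\Big\{c^Tx\ :\ A(x,\zeta):=A_0(\zeta)+\sum_{i=1}^n x_iA_i(\zeta)\succeq0\Big\}.$$

Each $A_i(\zeta)$ lies in the space $S^m$ of symmetric $(m\times m)$ matrices and is an affine function, with rational coefficients, of a parameter $\zeta=(\zeta_1,\dots,\zeta_N)$ with *blocks* $\zeta_l\in\mathbb R^{k_l}$. We write

$$A(x,\zeta)=\overline A(x)+\Delta(x,\zeta),\qquad \Delta(x,\zeta)=\sum_{l=1}^N\Delta_l(x,\zeta_l),$$

where $\Delta_l$ is linear in $\zeta_l$. The uncertainty set is

$$\mathcal U=\Big\{\zeta\ :\ \|\zeta_l\|_l\le1\ \text{ for all } l,\quad \sum_{l=1}^N\|\zeta_l\|_l^p\le\Gamma\Big\},\tag{1.1}$$

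where $p\in\{1,2\}$ and $\Gamma\in[1,N]$ is rational. Each norm $\|\cdot\|_l$ either is Euclidean or has as its unit ball a rational polytope given by inequalities. On a scalar block it is the absolute value.

With scalar blocks, (1.1) covers *interval* uncertainty ($\Gamma=N$), *ellipsoidal* uncertainty ($p=2$, $\Gamma=1$) and *budgeted* uncertainty ($p=1$). With vector blocks and $\Gamma=N$, it covers products of ellipsoids and symmetric polytopes.

The *robust counterpart* at level $\rho>0$ is

$$(RP_\rho)\qquad \inf\{c^Tx: x\in\mathcal F_\rho\},\qquad \mathcal F_\rho=\{x: A(x,\zeta)\succeq0\ \ \forall\,\zeta\in\rho\,\mathcal U\}.$$

A finite set of scenarios $Z\subseteq\rho\,\mathcal U$ gives a lower bound on its value through the dual program

$$(D_Z)\qquad \sup_{F_\zeta\succeq0,\ \zeta\in Z}\Big\{-\sum_{\zeta\in Z}\mathrm{Tr}(A_0(\zeta)F_\zeta)\ :\ \sum_{\zeta\in Z}\mathrm{Tr}(A_i(\zeta)F_\zeta)=c_i,\ i=1,\dots,n\Big\}.$$

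The supremum over singletons $Z$ is the optimistic counterpart of Beck and Ben-Tal [6]. Jeyakumar and Li [16] characterized when it is exact for independently uncertain matrices $A_i$. They obtained tractable exact duals for spectral norm uncertainty and for diagonal matrices with independently uncertain entries, and they asked for further structured classes. Diagonal matrices have the simplest sparsity pattern, which suggests asking *which sparsity patterns make the robust counterpart and its dual tractable*.

Without structure, even testing whether $x\in\mathcal F_1$ is NP-hard [20]. Approximations are therefore judged by the factor by which they enlarge the uncertainty set. The matrix cube theorem of Ben-Tal and Nemirovski [8] gives the factor $\pi/2$ for entrywise interval uncertainty, and a factor of order $\sqrt\mu$ for interval perturbations of rank $\mu$. The factors of this relaxation are sharp already for matrices of fixed order [14]. For ellipsoidal uncertainty the classical factor is $\sqrt{\min\{m,N\}}$ [7].

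Sparsity has been used to decompose sufficient conditions and sum-of-squares certificates [2, 24]. It also gives approximations of polynomial programs with an additive error proportional to the size of the coefficients [9]. These results do not give the factor $1+\varepsilon$ in time polynomial in the input length.

We measure sparsity as follows. Let $C_l$ be the set of rows in which $\Delta_l$ is not identically zero. Any of the scalar blocks may be declared *shared*, and the remaining blocks are *local*. The vertices of the *graph $G$ of the problem* are the rows and the shared blocks. Its edges are given by three rules.

- Two rows $u,v$ are adjacent if the entry $A(x,\zeta)_{uv}$ is not identically zero.
- For each local block $l$, the set $C_l$ is a clique.
- Each shared block $l$ is adjacent to every row in $C_l$.

The decision variables are not vertices, so each of them may occur anywhere in the matrix. The uncertainty is *entrywise* if every block is scalar and local and affects one diagonal entry or one symmetric pair of entries. In that case $G$ is the usual sparsity graph.

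A *tree decomposition* of $G$ is a tree of vertex sets, called *bags*, in which every edge lies in a bag and the bags containing any given vertex form a nonempty subtree. The *treewidth* is the least possible size of the largest bag, minus one.

In this paper, we first prove that robust feasibility can be tested with enlargement factor $1+\varepsilon$ in time $(w/\varepsilon)^{O(w)}L^{O(1)}$ when $G$ has treewidth at most $w$ (Theorem 3.1). Under the usual boundedness and interior assumptions, this yields a robust solution and a matching dual program $(D_Z)$ of polynomial size (Theorem 3.2). The key fact is that a part of the matrix attached to the rest through $k$ rows needs only $(k/\varepsilon)^{O(k)}$ scenarios, however many parameters it contains and however badly it is conditioned.

Second, we show that these results are sharp. Exact testing is coNP-hard at treewidth three, and under ETH the exponent of $1/\varepsilon$ cannot be $o(w)$ (Theorem 4.1). For entrywise interval uncertainty on a minor-closed class of graphs, the approximation threshold is $1$ if the treewidth is bounded and, unless P = NP, exactly $\pi/2$ otherwise (Theorem 4.2).

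Third, we show that planar problems regain an approximation scheme when their diagonal entries have a fixed relative uncertainty (Theorem 4.3).

The paper is organized as follows. Section 2 develops the reduction of scenarios. Section 3 gives the approximation scheme and the duality result. Section 4 establishes the lower bounds and treats planar graphs. Section 5 lists open questions, and the Appendix contains a reduction to planar graphs.

## 2 Scenario Reduction across a Separator

Throughout this Section, $k\ge1$, $1/\eta$ is an integer at least $2$, and $\theta=1/(1-\eta)$.

We use the following result of Renegar [21, Proposition 4.1]. A family of $s$ rational polynomials of degree at most two in $k$ variables takes at most $(2s)^{O(k)}$ sign vectors on $\mathbb R^k$. These can be listed in time $(2s)^{O(k)}$ times a polynomial in the bit length of the coefficients.

The first lemma is a version of the kernel theorem of Agarwal, Har-Peled and Varadarajan [1], with explicit dependence on the dimension. Its first step is the barycentric spanner construction of [3].

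**Lemma 2.1.** *Let $\mathcal Q$ be a nonempty finite set of rational quadratic forms in at most $k$ variables, each of bit length at most $\tau$. Suppose that an oracle maximizes linear functions over $\mathcal Q$. With $(k/\eta)^{O(k)}\tau^{O(1)}$ bit operations and oracle calls, one can find $\mathcal Q'\subseteq\mathcal Q$ of size $(k/\eta)^{O(k)}$ such that*

$$\max_{q\in\mathcal Q'}q(y)\ \ge\ \max_{q\in\mathcal Q}q(y)-\eta\max_{q\in\mathcal Q}|q(y)|\qquad\text{for all } y.\tag{2.1}$$

*Proof.* [**A well-spread basis**]. Let $d\le k^2$ be the dimension of the span of $\mathcal Q$. The case $d=0$ is trivial. Otherwise, find a basis $q_1,\dots,q_d\in\mathcal Q$ of the span by repeatedly maximizing and minimizing the members of a basis of the linear functions that vanish on the forms already chosen.

Write $q=\sum_a\lambda_a(q)q_a$. While some $q\in\mathcal Q$ has $|\lambda_a(q)|>2$ for some $a$, replace $q_a$ by $q$. This multiplies the Gram determinant of the basis by more than $4$. That determinant is a positive rational number of bit length polynomial in $k$ and $\tau$, so there are only polynomially many replacements. At the end, $|\lambda_a(q)|\le2$ for all $a$ and all $q\in\mathcal Q$.

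[**Selection**]. Put $M=4d/\eta$ and list the sign vectors of the forms

$$Mq_a-jq_b,\qquad 1\le a,b\le d,\quad j\in\mathbb Z,\quad |j|\le M.$$

There are $(k/\eta)^{O(k)}$ of them. Let $\mu(y)=\max_a|q_a(y)|$. The sign vector at $y$ contains the signs of all $q_a(y)$ and $q_a(y)\pm q_b(y)$, so it determines an index $b$ with $|q_b(y)|=\mu(y)$. When $\mu(y)>0$, it therefore determines the integers $g_a=\lfloor Mq_a(y)/\mu(y)\rfloor$. For each vector $g$ obtained in this way, put into $\mathcal Q'$ a maximizer over $\mathcal Q$ of

$$\Lambda_g(q)=\frac1M\sum_a\lambda_a(q)g_a .$$

[**Error bound**]. If $\mu(y)=0$, every form in $\mathcal Q$ vanishes at $y$. Otherwise, the vector $g$ belonging to $y$ satisfies

$$|q(y)-\mu(y)\Lambda_g(q)|\le \frac{2d\,\mu(y)}M=\frac{\eta\,\mu(y)}2\qquad\text{for all }q\in\mathcal Q.$$

So the maximizer of $\Lambda_g$ is within $\eta\mu(y)$ of the maximum at $y$. Since $\mu(y)\le\max_{q\in\mathcal Q}|q(y)|$, (2.1) follows. □

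We apply this lemma to the *decrease* of a Schur complement caused by a perturbation. The decrease is convex in the perturbation, so a small enlargement of the perturbation compensates for the error in (2.1).

**Lemma 2.2. (Scenario Reduction)** *Partition the rows into sets $I,S,O$ with $|S|\le k$. Let $M\in S^m$ be rational with $M_{IO}=0$. Let $\mathcal C=-\mathcal C$ be a nonempty finite list of rational symmetric matrices that vanish in the rows $O$, and suppose that $M+E\succ0$ for all $E\in\mathcal C$.*

*Then, in time $(k/\eta)^{O(k)}$ times a polynomial in the input length, one can find $\mathcal C'\subseteq\mathcal C$ of size $(k/\eta)^{O(k)}$ with the following property. For every $E\in\mathcal C$ and $\xi\in\mathbb R^m$, there are $E'\in\mathcal C'$ and a vector $\xi'$, equal to $\xi$ outside $I$, such that*

$$\xi'^T(M+\theta E')\xi'\le\xi^T(M+E)\xi.\tag{2.2}$$

*Proof.* Averaging $M+E$ and $M-E$ shows that $M\succ0$. Define

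$$f_\xi(E)=\inf\{\xi'^T(M+E)\xi' : \xi'=\xi\text{ outside }I\}\in[-\infty,\infty).$$

As an infimum of affine functions, $f_\xi$ is concave.

Let $E\in\mathcal C$. The terms of $\xi'^T(M+E)\xi'$ that contain $\xi_O$ involve neither $\xi'_I$ nor $E$. Hence $f_\xi(0)-f_\xi(E)=q_E(\xi_S)$, where $q_E$ is the quadratic form with matrix

$$-E_{SS}+(M+E)_{SI}\big((M+E)_{II}\big)^{-1}(M+E)_{IS}-M_{SI}(M_{II})^{-1}M_{IS}.$$

Apply Lemma 2.1 to these forms, and let $\mathcal C'$ contain one matrix for each selected form.

Fix $\xi$ and put $g=\max_{E\in\mathcal C}q_E(\xi_S)$. Concavity gives $q_E+q_{-E}\ge0$, so $g=\max_{E\in\mathcal C}|q_E(\xi_S)|$. By (2.1), some $E'\in\mathcal C'$ satisfies $q_{E'}(\xi_S)\ge(1-\eta)g$. Since $E'=(1-\eta)(\theta E')+\eta\cdot0$, concavity also gives

$$(1-\eta)\big(f_\xi(0)-f_\xi(\theta E')\big)\ \ge\ f_\xi(0)-f_\xi(E')\ \ge\ (1-\eta)g.$$

Thus, for every $E\in\mathcal C$,

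$$f_\xi(\theta E')\le f_\xi(0)-g\le f_\xi(E)\le\xi^T(M+E)\xi.$$

The infimum of a quadratic function on an affine space is either attained or equal to $-\infty$. In both cases (2.2) holds for some $\xi'$. □

## 3 Tractability and Duality under Bounded Treewidth

In this Section, Lemma 2.2 is applied along a tree decomposition. From now on, $\varepsilon\in(0,1/2]$ is rational, $L$ is the bit length of the whole input, and time is counted in bit operations.

**Theorem 3.1. (Approximation Scheme)** *Let $\mathcal U$ be given by (1.1), and let $G$ have treewidth at most $w$, where $w\ge1$. There is a deterministic algorithm that, given $x\in\mathbb Q^n$, runs in time $(w/\varepsilon)^{O(w)}L^{O(1)}$ and does one of the following:*

(i) *it correctly reports that $x\in\mathcal F_1$;*

(ii) *it returns a rational $\zeta\in(1+\varepsilon)\,\mathcal U$ with $A(x,\zeta)\not\succeq0$.*

*Proof.* Write $A=\overline A(x)$, drop $x$ from the notation $\Delta$ and $\Delta_l$, and put

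$$Q(\zeta,\xi)=\xi^T(A+\Delta(\zeta))\xi .$$

[**Reduction to $A\succ0$**]. Choose a positive rational multiple in $\mathcal U$ of each coordinate vector of the parameter space. For each of these vectors $\zeta$, test whether $A\pm\Delta(\zeta)\succeq0$. A failure gives (ii).

Otherwise $A\succeq0$. If $Av=0$, then $v^T(A+\Delta(\zeta))v=0$ for each tested $\zeta$, and so $\Delta(\zeta)v=0$. By linearity, all perturbations vanish on $\ker A$. Choose a nonsingular principal submatrix of $A$ of order $\operatorname{rank}A$. Its coordinate subspace is complementary to $\ker A$, so deleting the other rows and columns does not change which matrices $A+\Delta(\zeta)$ are positive semi-definite. It does not increase the treewidth either. If no rows remain, (i) holds. We may therefore assume that $A\succ0$.

[**The tree**]. By [17] and [11], one can compute in time $2^{O(w)}L^{O(1)}$ a rooted binary tree decomposition with bags of size $O(w)$ and height $O(\log L)$. For a local block $l$, the clique $C_l$ lies in some bag. By inserting balanced binary trees of copies of bags, we give each local block its own leaf, whose bag contains $C_l$. By adding empty bags, we arrange that every inner node has two children and that the root is an inner node with an empty bag. The height $h$ is still $O(\log L)$.

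For a node $t$, we use the following notation.

- $S_t$ is the set of rows, and $P_t$ the set of shared blocks, in the bag of $t$.
- $I_t$ is the set of rows that occur in the subtree of $t$ but not in its bag.
- $H_t$ consists of the shared blocks that occur in the subtree of $t$ but not in its bag, together with the local blocks whose leaves lie in that subtree.

A vertex that occurs in the subtree of $t$ but not in its bag occurs nowhere outside that subtree. This gives two properties.

(T1) No row of $I_t$ is adjacent to a row outside $I_t\cup S_t$, and $C_l\subseteq I_t\cup S_t$ for every $l\in H_t$.

(T2) If $l\notin P_t\cup H_t$, then $C_l\cap I_t=\emptyset$.

If $t$ has children $t_1,t_2$, then $I_{t_1}\cup I_{t_2}\subseteq I_t$. Moreover, $H_t$ is the disjoint union of $H_{t_1}$, $H_{t_2}$ and $D_t:=(P_{t_1}\cup P_{t_2})\setminus P_t$.

[**Discretization of the norms**]. Put

$$1/\eta=\lceil4(h+5)/\varepsilon\rceil,\qquad \theta=\frac1{1-\eta},\qquad K=N/\eta,\qquad B=\lfloor K\theta^{3p}\Gamma\rfloor .$$

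Then $\theta^{h+5}\le(1-\varepsilon/4)^{-1}\le1+\varepsilon$. Let $\mathcal R=\{1,\theta^{-1},\dots,\theta^{-J}\}$, where $J$ is the least integer with $\theta^{-J}\le\eta/N$. A parameter vector is *gridded on* a set $H$ of blocks if $\|\zeta_l\|_l\in\mathcal R$ for $l\in H$ and $\zeta_l=0$ for $l\notin H$. Define

$$\mathrm{cost}(\zeta)=\sum_l\big\lceil K\|\zeta_l\|_l^p\big\rceil,\qquad \mathcal W(b)=\{\zeta:\|\zeta_l\|_l\le1\ \forall\, l,\ \ \mathrm{cost}(\zeta)\le b\}.$$

The sets $\mathcal W(b)$ are symmetric and star-shaped about $0$. The cost is additive over vectors supported on disjoint sets of blocks, and $\mathcal W(B)\subseteq\theta^3\mathcal U$.

We claim that $x\in\mathcal F_1$ whenever

$$Q(\zeta,\xi)\ge0\ \text{ for all }\xi\text{ and all }\zeta\text{ gridded on }\{1,\dots,N\}\text{ with }\mathrm{cost}(\zeta)\le B.\tag{3.1}$$

To see this, fix $\zeta\in\mathcal U$ and $\xi$. Change the signs of blocks so that $\xi^T\Delta_l(\zeta_l)\xi\le0$ for every $l$. Then lengthen each block until its norm is the least $r_l\in\mathcal R$ with $r_l\ge\|\zeta_l\|_l$. For a zero block, use any direction with the correct sign. These changes do not increase $Q(\zeta,\xi)$. Since $r_l\le\theta\|\zeta_l\|_l+\eta/N$,

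$$\|r\|_p\le\theta\Gamma^{1/p}+\eta\le\theta^2\Gamma^{1/p}.$$

The new cost is at most $K\theta^{2p}\Gamma+N\le K\theta^{3p}\Gamma$, which proves the claim.

[**The invariant**]. A *state* is a triple $(t,\pi,b)$, where $t$ is a node, $\pi$ is gridded on $P_t$, and $b\ge0$ is an integer with $\mathrm{cost}(\pi)+b\le B$. Since shared blocks are scalar, there are finitely many states.

Let $\mathcal L$ be a set of vectors supported on $H_t$. We say that $\mathcal L$ *dominates* the state if the following holds. For every $\xi$ and every $\zeta$ gridded on $H_t$ with $\mathrm{cost}(\zeta)\le b$, there are $\zeta'\in\mathcal L$ and $\xi'$, equal to $\xi$ outside $I_t$, with

$$Q(\pi+\zeta',\xi')\le Q(\pi+\zeta,\xi).\tag{3.2}$$

By (T2), this inequality remains true when any vector supported outside $P_t\cup H_t$ is added to the first argument on both sides.

Working upwards from the leaves, we either reach outcome (ii) or construct for each state a dominating list

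$$\mathcal L(t,\pi,b)\subseteq\theta^{h_t+2}\,\mathcal W(b),\tag{3.3}$$

where $h_t$ is the height of $t$.

[**Leaves**]. At a leaf without a local block, take $\{0\}$.

At the leaf of a local block $l$, we need a symmetric polytope $\Pi_l$ that lies in the unit ball of $\|\cdot\|_l$ and contains $1-\eta$ times that ball. If the ball is a polytope, use the ball itself. In the Euclidean case, use

$$\Pi_l=\Big\{z\in[-1,1]^{k_l}:\sum_j\psi(z_j)\le1\Big\},$$

where $\psi$ is the piecewise linear interpolant of $s^2$ at the multiples of $\eta/k_l$. Both inclusions follow from $s^2\le\psi(s)\le s^2+(\eta/k_l)^2$. In either case, $\Pi_l$ is the projection of a polytope whose description has length polynomial in $L$ and $1/\eta$.

Apply Lemma 2.1, with linear programming as the oracle, to the forms $-\xi^T\Delta_l(z)\xi$, where $z$ ranges over the projected vertices. These forms involve only the variables in $C_l$. Since $\Pi_l$ is symmetric, we obtain $Z_l\subseteq\Pi_l$ such that, for all $\xi$,

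$$\min_{z\in Z_l}\xi^T\Delta_l(\theta^2z)\xi\ \le\ \min_{z\in\theta\Pi_l}\xi^T\Delta_l(z)\xi\ \le\ \min_{\|z\|_l\le1}\xi^T\Delta_l(z)\xi .$$

Hence the list $\{\theta^2rz: z\in Z_l,\ r\in\mathcal R,\ \lceil Kr^p\rceil\le b\}$ dominates the state, with $\xi'=\xi$, and satisfies (3.3).

[**Merging**]. Let $t$ have children $t_1,t_2$. Let $\mathcal C(t,\pi,b)$ consist of all vectors $\pm(\pi'+\zeta^1+\zeta^2)$ such that $\pi'$ is gridded on $D_t$ and

$$\zeta^i\in\mathcal L\big(t_i,(\pi+\pi')|_{P_{t_i}},b_i\big)\quad(i=1,2),\qquad \mathrm{cost}(\pi')+b_1+b_2\le b.$$

The triples that occur here are states, and $\mathcal C(t,\pi,b)\subseteq\theta^{h_t+1}\mathcal W(b)$.

This set dominates $(t,\pi,b)$. Indeed, split a vector gridded on $H_t$ into its parts on $D_t$, $H_{t_1}$ and $H_{t_2}$, and let $b_i$ be the cost of the part on $H_{t_i}$. Apply (3.2) at $t_1$, keeping all other blocks fixed. Then apply (3.2) at $t_2$ to the resulting vector $\xi'$, again keeping all other blocks fixed. Neither step increases $Q$, and $\xi$ changes only on $I_{t_1}\cup I_{t_2}\subseteq I_t$.

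[**Testing and reducing**]. For each $\zeta\in\mathcal C(t,\pi,b)$, test whether $A+\Delta(\pi+\zeta)\succ0$. If a test fails, then $Q(\pi+\zeta,\xi)\le0$ for some $\xi\ne0$, and so

$$Q(\theta(\pi+\zeta),\xi)=\theta\,Q(\pi+\zeta,\xi)-(\theta-1)\,\xi^TA\xi<0.$$

As $\theta(\pi+\zeta)\in\theta^{h+2}\mathcal W(B)\subseteq(1+\varepsilon)\,\mathcal U$, we return this vector as outcome (ii).

Suppose that all tests succeed. If $\mathcal C(t,\pi,b)$ is empty, take the empty list. Otherwise, (T1) allows us to apply Lemma 2.2 with $M=A+\Delta(\pi)$, $I=I_t$, $S=S_t$ and the matrices $\Delta(\zeta)$, $\zeta\in\mathcal C(t,\pi,b)$. Keep one vector $\zeta$ for each selected matrix and multiply it by $\theta$. By (2.2), the resulting list still dominates the state, and it satisfies (3.3).

[**The root**]. At the root, $P_t=\emptyset$ and $H_t$ contains all blocks. If no test has failed, then $\mathcal C(t,0,B)$ dominates $(t,0,B)$, and $Q(\zeta',\cdot)\ge0$ for each of its members $\zeta'$. This proves (3.1), and we report (i).

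[**Running time**]. We have $1/\eta=O(\varepsilon^{-1}\log L)$, $J=O(\eta^{-1}\log(N/\eta))$ and $B=O(N^2/\eta)$. A node has at most $(2J+2)^{O(w)}(B+1)$ states, and each list has at most $(J+1)(w/\eta)^{O(w)}$ members.

Each block of a stored vector is either a signed element of $\mathcal R$ or such an element times a member of $Z_l$, multiplied by $\theta^j$ for some $j\le h+2$. So all bit lengths are polynomial in $L$ and $1/\eta$. The total time is

$$(w\varepsilon^{-1}\log L)^{O(w)}L^{O(1)}.$$

Since $(\ln L)^k\le k!\,L$ for every integer $k\ge0$, this is $(w/\varepsilon)^{O(w)}L^{O(1)}$. □

Fix $x$ with $A=\overline A(x)\succ0$ and $\Delta(x,\cdot)\ne0$. The *robustness radius* is

$$\rho^*=\max\{\rho: A+\Delta(x,\zeta)\succeq0\ \ \forall\,\zeta\in\rho\,\mathcal U\}.$$

To *approximate it within the factor $\vartheta$* is to find $\rho$ with $\rho\le\rho^*\le\vartheta\rho$.

**Corollary 3.1.** *Under the assumptions of Theorem 3.1, the radius $\rho^*$ can be approximated within the factor $1+\varepsilon$ in time $(w/\varepsilon)^{O(w)}L^{O(1)}$.*

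*Proof.* The rationality of the data gives $|\log\rho^*|\le L^{O(1)}$. Let $\rho$ run through the powers of $1+\varepsilon/3$ in a slightly larger range. For each of them, apply Theorem 3.1 to $\rho\Delta$ with accuracy $\varepsilon/3$. The largest $\rho$ with outcome (i) satisfies $\rho\le\rho^*\le(1+\varepsilon/3)^2\rho$. □

We next pass from testing to optimization and duality.

**Theorem 3.2. (Duality with a Tractable Dual)** *Assume the hypotheses of Theorem 3.1, and let $R,r,\delta>0$ be given rational numbers. Suppose that the matrix inequality contains the bounds $|x_i|\le R$ as $(1\times1)$ diagonal blocks without uncertainty, and that $\mathcal F_{1+\varepsilon}$ contains a ball of radius $r$.*

*Then, in time $(w/\varepsilon)^{O(w)}L^{O(1)}$, one can compute $\hat x\in\mathcal F_1$ and a set $Z\subseteq(1+\varepsilon)\,\mathcal U$ of $L^{O(1)}$ scenarios such that $(D_Z)$ attains its value and*

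$$\min(RP_1)\ \le\ c^T\hat x\ \le\ \max(D_Z)+\delta\ \le\ \min(RP_{1+\varepsilon})+\delta .$$

*Proof.* [**Cutting planes**]. Start with $Z=\{0\}$ and run the central-cut ellipsoid method [13, Theorem 3.2.1] from a ball containing $[-R,R]^n$. At each center $x$, call Theorem 3.1.

In case (i), record $x$ and use the cut $c^Tx'\le c^Tx$. If $c=0$, stop instead.

In case (ii), add $\zeta$ to $Z$ and find a rational $\xi$ with $\xi^TA(x,\zeta)\xi<0$. The affine function $g(x')=\xi^TA(x',\zeta)\xi$ is nonnegative on $\mathcal F_{1+\varepsilon}$, so it is not constant. Use the cut $g(x')\ge g(x)$.

Put $\lambda=\delta/(\delta+2R\|c\|_1)$. Stop when the ellipsoid has smaller volume than a ball of radius $\lambda r$. This takes $L^{O(1)}$ steps, at centers of bit length $L^{O(1)}$.

[**Near-optimality**]. Let $x^*$ minimize $c^Tx$ over the compact convex set

$$\mathcal F_Z=\{x:A(x,\zeta)\succeq0\ \ \forall\,\zeta\in Z\}\supseteq\mathcal F_{1+\varepsilon}.$$

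The set $(1-\lambda)x^*+\lambda\mathcal F_{1+\varepsilon}$ lies in $\mathcal F_Z$ and contains a ball of radius $\lambda r$. The objective is at most $c^Tx^*+\delta$ on it. No cut from case (ii) removes a point of this set. So the method cannot stop without recording a point $\hat x$ with $c^T\hat x\le c^Tx^*+\delta$.

[**Dual attainment**]. Let $x^0$ be an interior point of $\mathcal F_Z$. As in the first step of the proof of Theorem 3.1, all matrices $A_i(\zeta)$ vanish on the kernel of $A(x^0,\zeta)$, for each $\zeta\in Z$. After each constraint is restricted to the orthogonal complement of this kernel, $x^0$ is a Slater point. Conic duality now gives $\max(D_Z)=c^Tx^*\le\min(RP_{1+\varepsilon})$. □

The first example below shows that the dual must be allowed more than one scenario. The second is an application.

**Example 3.1.** *Minimize $x_1$ subject to*

$$\begin{pmatrix}x_1&x_2-\zeta\\ x_2-\zeta&x_1\end{pmatrix}\succeq0,\qquad \mathcal U=[-1,1].$$

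*The value of $(RP_\rho)$ is $\rho$, and so is the value of $(D_Z)$ for $Z=\{-\rho,\rho\}$. Every single scenario gives the value $0$. Thus no enlargement of $\mathcal U$ closes the gap of the optimistic counterpart, even when $G$ is a single edge.*

**Example 3.2.** *A structure with stiffness matrix $\mathsf K(x)$ has compliance at most $\tau$ under the load $f(\zeta)$ when*

$$\begin{pmatrix}\tau&f(\zeta)^T\\ f(\zeta)&\mathsf K(x)\end{pmatrix}\succeq0 .$$

*Suppose that $\mathsf K$ is affine in $x$ and that each load component has its own scalar parameter. Then $G$ is the sparsity graph of $\mathsf K$ with one extra vertex, which raises the treewidth by at most one. So Theorem 3.1 applies to structures of bounded treewidth under interval or budgeted loads.*

**Remark 3.1. (Comparison with known results)** *The methods of [9] approximate the minimum of $\xi^TA(x,\zeta)\xi$ with an additive error. Converting this directly into a relative error on $\rho^*$ costs a power of the condition number of $\overline A(x)$, which can be exponential in $L$. Merging and reducing kernels is a technique of [1], and pruning lists of quadratic value functions appears in relaxed dynamic programming [18]. The new step is Lemma 2.2, which leaves the nominal matrix exact and charges the whole error to the size of the uncertainty.*

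**Remark 3.2. (Spectral norm uncertainty)** *One may add to each $A_i$ an independent dense perturbation of spectral norm at most $\rho_i$, as in [16]. For fixed $x$, this replaces $\overline A(x)$ by $\overline A(x)-(\rho_0+\sum_{i\ge1}\rho_i|x_i|)I_m$. The graph does not change, so Theorem 3.1 still applies, and the radii $\rho_i$ need not be enlarged.*

## 4 The Limits of Tractability

This Section shows that the enlargement, the exponent and the treewidth assumption are all needed. The lower bounds use no decision variables.

ETH states that, for some $s>0$, 3-SAT with $\nu$ variables cannot be solved in time $O(2^{s\nu})$. By the sparsification lemma [15], $\nu$ may be taken to count the clauses as well.

**Theorem 4.1. (Optimality of the Running Time)** *Consider entrywise interval uncertainty.*

(i) *Deciding robust feasibility exactly is coNP-hard for graphs of treewidth at most three.*

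(ii) *Unless ETH fails, there is no function $g(w)=o(w)$ such that, for each fixed $w$, the task of Theorem 3.1 can be carried out in time $\varepsilon^{-g(w)}$ times a polynomial in $L$.*

*Proof.* [**Construction**]. Let $M\in\mathbb Z^{d\times N}$. We encode the question whether $Ms=0$ for some $s\in\{-1,1\}^N$. Put

$$\gamma=\frac1{N(1+\|M\|_F^2)},\qquad \tau=N(1-\gamma/2).$$

Consider the following quadratic form in $\xi_0$, $\xi=(\xi_1,\dots,\xi_N)$ and the variables $z_{kj}$, where $z_{k0}=z_{kN}=0$:

$$\tau\xi_0^2+2\xi_0\sum_{j=1}^N\zeta_j\xi_j+\sum_{j=1}^N\xi_j^2+N\sum_{k=1}^d\sum_{j=1}^N(z_{kj}-z_{k,j-1}-M_{kj}\xi_j)^2 .$$

The bags

$$\{\xi_0,\xi_j\}\cup\{z_{k'j}:k'\le k\}\cup\{z_{k',j-1}:k'\ge k\},$$

placed on a path in the lexicographic order of $(j,k)$, show that the treewidth is at most $d+2$.

Minimizing the last term over $z$ gives $\|M\xi\|^2$. Hence the form is positive semi-definite exactly when $\phi(\zeta):=\zeta^T(I+M^TM)^{-1}\zeta\le\tau$. The convex function $\phi$ attains its maximum over the cube at a vertex $s$, where

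$$\phi(s)=N-(Ms)^T(I+MM^T)^{-1}Ms .$$

This equals $N$ if $Ms=0$, and it is at most $N(1-\gamma)$ otherwise.

If a solution $s$ exists, the instance is therefore not robustly feasible at level $1$. If none exists, it is robustly feasible at level $1+\gamma/5$, because $(1+\gamma/5)^2(1-\gamma)\le1-\gamma/2$.

(i) For $d=1$, the encoded question is PARTITION.

(ii) The standard reduction to 1-in-3-SAT turns a formula with $\nu$ variables and clauses into $O(\nu)$ equations $s_0\pm s_a\pm s_b\pm s_c=0$ in $O(\nu)$ sign variables. Divide the equations into $d$ groups of nearly equal size. Add the equations of each group with weights $1,5,5^2,\dots$. Every left-hand side is an integer of absolute value at most $4$, so the solutions are unchanged.

For fixed $d$, we then have $1/\gamma\le2^{O(\nu/d)}\nu^{O(1)}$. With $\varepsilon=\gamma/5$, the assumed algorithm decides the formula in time $2^{O(\nu g(d+2)/d)}$ times a polynomial in $\nu$. For large $d$, this contradicts ETH. □

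The dichotomy rests on the following reduction, which is proved in the Appendix.

**Proposition 4.1. (Reduction to Planar Graphs)** *Take an instance with entrywise uncertainty, a positive definite nominal matrix and radius $\rho^*$. In polynomial time one can construct another such instance, with the same set $\mathcal U$ and a planar graph, whose radius lies in $[(1-\varepsilon)\rho^*,\rho^*]$.*

We also use two hardness results for the operator norms $\|T\|_{2\to q}$ of a rational matrix $T$.

- Approximating $\|T\|_{2\to1}^2$ within any factor less than $\pi/2$ is NP-hard [12, Theorem 1.3].
- Unless ETH fails, no polynomial-time algorithm approximates $\|T\|_{2\to4}$ within a constant factor [5].

**Theorem 4.2. (Dichotomy)** *Let $\mathcal G$ be a minor-closed class of graphs. Consider the approximation of $\rho^*$ for entrywise uncertainty with $G\in\mathcal G$.*

(i) *If $\mathcal G$ has bounded treewidth, the factor $1+\varepsilon$ is achievable in time polynomial in $L$ and $1/\varepsilon$, for every uncertainty set (1.1).*

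(ii) *If $\mathcal G$ has unbounded treewidth and the uncertainty is of interval type, every fixed factor above $\pi/2$ is achievable in polynomial time, and every factor below $\pi/2$ is NP-hard.*

(iii) *If $\mathcal G$ has unbounded treewidth and the uncertainty is ellipsoidal, no constant factor is achievable in polynomial time unless ETH fails.*

*Proof.* Statement (i) is Corollary 3.1. The upper bound in (ii) is the matrix cube theorem [8], since entrywise perturbations have rank at most two.

A minor-closed class of unbounded treewidth contains all planar graphs [22]. By Proposition 4.1, it therefore suffices to prove the lower bounds for unrestricted graphs.

Let $T\neq0$ have $m$ rows, and put

$$A=(TT^T+\mu I)^{-1},\qquad \mu=\frac{\varepsilon}{m}\max_{u,v}T_{uv}^2 .$$

For (ii), let $\Delta$ range over all symmetric matrices with entries in $[-1,1]$, and set $q=1$. For (iii), let $\Delta=\mathrm{diag}(\zeta)$ with $\|\zeta\|_2\le1$, and set $q=4$. In both cases the minimum of $\xi^T\Delta\xi$ is $-\|\xi\|_q^2$. With $q'$ the conjugate exponent,

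$$\frac1{\rho^*}=\max_{\xi\ne0}\frac{\|\xi\|_q^2}{\xi^TA\xi}=\max_{\|s\|_{q'}\le1}s^T(TT^T+\mu I)s .$$

This number lies between $\|T\|_{2\to q}^2$ and $\|T\|_{2\to q}^2+\mu m\le(1+\varepsilon)\|T\|_{2\to q}^2$. As $\varepsilon$ is arbitrary, the two quoted results give (ii) and (iii). □

Planar problems become approximable again under one further assumption. Write $\mathrm{Diag}\,M$ for the diagonal part of $M$. For a given rational $\sigma\in(0,1]$, the assumption is that

$$\text{for each }x\text{ there is }\zeta^x\in\mathcal U\text{ with }\ \Delta(x,\zeta^x)\preceq-\sigma\,\mathrm{Diag}\,\overline A(x).\tag{4.1}$$

It holds, for instance, under interval uncertainty if every diagonal entry of every nominal data matrix has its own relative error of up to $\sigma$. The proof below combines Baker's layering [4] with the IMS localization formula of spectral theory (see [23]).

**Theorem 4.3. (Planar Graphs with an Uncertain Diagonal)** *Let $\mathcal U$ be given by (1.1). If $G$ is planar and (4.1) holds, then Theorems 3.1 and 3.2 remain true without the treewidth assumption, with running time*

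$$(\sigma\varepsilon)^{-O(1/\sqrt{\sigma\varepsilon})}\,L^{O(1)} .$$

*Proof.* The proof of Theorem 3.2 uses the graph only through Theorem 3.1, so it suffices to treat the latter. Put

$$\epsilon=\varepsilon/3,\qquad k=\lceil10/\sqrt{\sigma\epsilon}\,\rceil,\qquad \kappa=\cos\frac{\pi}{k+1}.$$

Then $10(1-\kappa)/\kappa\le100/k^2\le\sigma\epsilon$.

[**Windows**]. Choose a root in each component of $G$, and let the *layer* $d(v)$ of a vertex be its distance from the root. A *window* is the set of rows in $k$ consecutive layers. The principal submatrix on a window involves only vertices from $k+2$ consecutive layers, so its graph has treewidth $O(k)$ [4, 10].

Apply Theorem 3.1 to each window, with perturbation $(1+\epsilon)\Delta$ and accuracy $\epsilon$. Outcome (ii) in any window gives a violating scenario in $(1+\epsilon)^2\mathcal U\subseteq(1+\varepsilon)\,\mathcal U$. Suppose that all windows give outcome (i). We show that $x\in\mathcal F_1$.

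[**Localization**]. Let $A=\overline A(x)$ and $M=A+\Delta(x,\zeta)$, where $\zeta\in(1+\epsilon)\,\mathcal U$. Define $\chi(i)=\sqrt{2/(k+1)}\,\sin(\pi i/(k+1))$ for $1\le i\le k$, and $\chi(i)=0$ for other integers $i$. Then $\sum_i\chi(i)^2=1$ and $\sum_i\chi(i)\chi(i+1)=\kappa$.

Let $X_j$ be the diagonal matrix with entries $\chi(d(v)-j)$. Let $M^0$ retain only those entries of $M$ whose row and column lie in the same layer. Each $X_j$ is supported on a window, and adjacent rows differ by at most one layer. So

$$\kappa M+(1-\kappa)M^0=\sum_{j\in\mathbb Z}X_jMX_j\succeq0 .$$

Every layer lies in a window. Using the scenarios $0$ and $-\zeta$, we get $A^0\succeq0$ and $M^0\preceq2A^0$. A planar graph is 5-colorable. Splitting a vector by color classes and applying the Cauchy–Schwarz inequality gives $A^0\preceq5\,\mathrm{Diag}\,A$. Therefore

$$M\succeq-\frac{10(1-\kappa)}{\kappa}\,\mathrm{Diag}\,A\succeq-\sigma\epsilon\,\mathrm{Diag}\,A.$$

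Now let $\zeta\in\mathcal U$. By convexity, $\zeta+\epsilon\zeta^x\in(1+\epsilon)\,\mathcal U$, and so

$$A(x,\zeta)=A(x,\zeta+\epsilon\zeta^x)-\epsilon\Delta(x,\zeta^x)\succeq-\sigma\epsilon\,\mathrm{Diag}\,A+\sigma\epsilon\,\mathrm{Diag}\,A=0 .$$

Hence $x\in\mathcal F_1$. □

## 5 Conclusion and Further Research

We have shown that, for the uncertainty sets (1.1), bounded treewidth makes robust feasibility testable in polynomial time up to an arbitrarily small enlargement of the uncertainty. With bounds on the variables and an interior ball, the same holds for the robust counterpart and a multi-scenario dual. For entrywise interval or ellipsoidal uncertainty, no other minor-closed class of sparsity patterns admits such a test, under standard complexity assumptions.

Three questions remain open. The scenarios in Theorem 3.2 are generated from the data, and we do not know whether a single semi-definite description of polynomial size achieves the factor $1+\varepsilon$ for all data with a given pattern of bounded treewidth. Lemma 2.2 uses central symmetry, so one-sided uncertainty is not covered. Finally, Theorem 4.1 does not settle exact testing at treewidth two.

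## Appendix: Reduction to Planar Graphs

The construction is a linear version of the crossover built from three exclusive-or gates [19].

*Proof of Proposition 4.1.* [**Wiring**]. Let $A\in S^m$ be the nominal matrix. Place $m$ wires on parallel horizontal lines. Reverse their order by $\binom m2$ swaps of neighboring wires, so that every pair is swapped exactly once. Each wire has a current variable, which is initially $\xi_u$ for wire $u$.

Suppose that wires $u<v$ are swapped, and let $a=a_{uv}$ and $b=b_{uv}$ be their current variables. Introduce three new variables $s,a',b'$ and the three residuals

$$s-a-b,\qquad a'-s+b,\qquad b'-s+a .$$

Wire $u$ continues with $a'$ on the former line of $b$, and wire $v$ continues with $b'$ on the former line of $a$.

Let $e$ be the vector of all residuals. It has at most $2m^2$ entries, and the variables are in linear bijection with $(\xi,e)$. Both $a'-a$ and $b'-b$ are sums of two residuals of that swap. So every variable on wire $u$ is within $E:=\|e\|_1$ of $\xi_u$.

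With $M=A+\Delta(\zeta)$, define the new instance by the quadratic form

$$Q'_\zeta=\sum_uM_{uu}\xi_u^2+2\sum_{u<v}M_{uv}\,a_{uv}b_{uv}+\Lambda\|e\|_2^2,$$

where

$$\beta=\frac{\varepsilon}{\mathrm{Tr}(A^{-1})},\qquad \mu=2m^2\,\mathrm{Tr}(A),\qquad \Lambda=2m^2\Big(1+\mu+\frac{\mu^2}{\beta}\Big).$$

Its uncertainty is entrywise, and its data have polynomial bit length.

[**Planarity**]. Each swap contributes edges only within the triangles $\{a,b,s\}$, $\{b,s,a'\}$ and $\{a,s,b'\}$. Draw them in a separate rectangle between the two lines. Put $a$ and $b$ at the left corners, $b'$ and $a'$ at the corresponding right corners, and $s$ at the center. Between rectangles, draw each current variable as a horizontal segment. There are no crossings, so contracting the segments gives a planar graph.

[**The radius**]. Setting $e=0$ gives $Q'_\zeta=\xi^TM\xi$. Hence the new radius is at most $\rho^*$.

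Conversely, let $\zeta\in(1-\varepsilon)\rho^*\mathcal U$. Then $\varepsilon A\preceq M\preceq2A$, so $M\succeq\beta I$ and $|M_{uv}|\le2\,\mathrm{Tr}(A)$. Also, $|a_{uv}b_{uv}-\xi_u\xi_v|\le2\|\xi\|_2E+E^2$. It follows that

$$Q'_\zeta\ \ge\ \beta\|\xi\|_2^2-\mu\big(2\|\xi\|_2E+E^2\big)+\frac{\Lambda E^2}{2m^2}\ =\ \beta\Big(\|\xi\|_2-\frac{\mu E}{\beta}\Big)^2+E^2 .$$

This is positive unless $(\xi,e)=0$. So the new nominal matrix is positive definite, and the new radius is at least $(1-\varepsilon)\rho^*$. □
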